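# The largest structured stability radius of dissipative Hamiltonian differential-algebraic systems with few dampers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how robustly stable a dissipative Hamiltonian system $E\dot x=(J-R)x$ can be when $R$ has low rank. Let $E$ be an arbitrary unperturbed positive semidefinite matrix of rank $n$, and let $\|J\|\le 1$, $\operatorname{rank}R\le m$, $\|R\|\le\gamma$. We prove that the supremum of the stability radius under complex structure-preserving perturbations of $J$ and $R$ is asymptotic to $\pi^2/(2\ln n)$, provided that $m,\gamma\ge1$ are of size $n^{o(1)}$. One damper of unit strength attains this value asymptotically, using a singular and strongly graded $E$. In contrast, the radius is $O(m/n)$ for $n\ge 4m$ if $E=I$, or if $\|E\|\le1$ and $E$ is perturbed as well.

**MSC classification:** 93D20, 93D09, 15A22, 15A60

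## 1 Introduction

This paper concerns *dissipative Hamiltonian differential-algebraic equations (dHDAEs)*
$$
E\dot x=(J-R)x,\qquad E,J,R\in\mathbb C^{N,N},\quad E\ge0,\quad J^*=-J,\quad R\ge 0. \tag{1}
$$
Such a system is *robustly asymptotically stable* if its pencil is regular, has index at most one, and has only finite eigenvalues of negative real part. It then has $n=\operatorname{rank}E$ finite eigenvalues, or *modes*. We call $\operatorname{rank}R$ the number of *dampers*.

Benner, Mehrmann, Prajapati and Sharma [3] study how far a given system is from losing this property. One of their perturbation sets, $\mathcal S_i(J,R)$, keeps $E$ fixed and allows all skew-Hermitian $\Delta_J$ and all Hermitian $\Delta_R$ with $R+\Delta_R\ge0$. The size of a perturbation is $(\|\Delta_J\|^2+\|\Delta_R\|^2)^{1/2}$, and the resulting distance is denoted by $d^{\mathcal S_i}_{inst}(J,R)$.

We ask how large this distance can be when there are many modes and few dampers. For $E=I$ the frequencies lie in a bounded interval, and a small perturbation makes two of them coincide. With one damper and $\|J\|\le1$, the distance is therefore at most $1/(n-1)$; see Theorem 13. For general $E$ this obstruction disappears.

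**Example 1.** Let $J=iI_n$, let all entries of $R$ equal $1/n$, and let $E=\operatorname{diag}(\tau,\dots,\tau^n)$. If $x=(\hat x,x_j,0,\dots,0)$ with $\hat x\in\mathbb C^{j-1}$, then $|x_j|\le\sqrt{n-1}\,\|\hat x\|+\sqrt n\,\|Rx\|$. Hence $\|x\|^2\le 2n(\|\hat x\|^2+\|Rx\|^2)$. By Lemmas 4 and 6 below, the lower limit of the distance as $\tau\to\infty$ is at least $1/\sqrt{2n}$.

It is thus not evident that the distance has to tend to zero at all.

**Definition 2.** For $n,m\in\mathbb N$ and $\gamma\ge1$, let $\rho(n,m,\gamma)$ be the supremum of $d^{\mathcal S_i}_{inst}(J,R)$ over all systems (1), of any size $N$, with
$$
\operatorname{rank}E=n,\qquad \|J\|\le1,\qquad \operatorname{rank}R\le m,\qquad \|R\|\le\gamma. \tag{2}
$$

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n\ge3$ and $m,\gamma\ge1$,*
$$
\frac{2}{\pi^2}\ln n-C\ln(m\gamma\ln n)\ \le\ \frac1{\rho(n,m,\gamma)}\ \le\ \frac{2}{\pi^2}\ln n+C .
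$$
*In particular, $\rho(n,m,\gamma)\sim\dfrac{\pi^2}{2\ln n}$ as $n\to\infty$ with $m\gamma=n^{o(1)}$.*

So one damper can protect $\exp((\pi^2/2+o(1))/d)$ modes against perturbations of small size $d$, and no more. Within the stated range, more or stronger dampers do not improve even the leading constant.

Structured stability radii of dissipative Hamiltonian systems were studied in [11] for perturbations of one coefficient at a time. The singular value formula from which we start is due to [2] for $E>0$ and to [3] for $E\ge0$. It has the form of a Hautus test; see [7, 13] for related structured distances and resolvent conditions. In [4, 12], robustness is optimized over the realizations of a given transfer function. We know of no earlier bound that tends to zero with $n$ uniformly in $E$, and of no earlier examples with logarithmic radius.

Several ideas in the proofs have classical sources. The logarithm is that of triangular truncation [9], and the value of the constant was suggested by the eigenvalue asymptotics of Landau and Widom [10]. Lacunary spectra were combined with conditional bases in [1] and, for the Hautus test, in [6]. Lemma 9 takes the viewpoint of Krein's theory of extensions with a spectral gap [8]. Lemma 10 is in the spirit of the transfer matrix estimates in [5, 14].

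Section 2 collects three preliminary lemmas. Section 3 bounds the radius of every system satisfying (2), and Section 4 constructs systems that attain the bound asymptotically. Other perturbation classes are compared in Section 5, and Section 6 lists what remains open.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_1$ for the trace norm, and $\operatorname{neg}(A)$ for the number of negative eigenvalues of a Hermitian matrix $A$. Eigenvalues are counted with multiplicity. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ refer to absolute constants, which may change from line to line. Throughout, $H:=-iJ=H^*$.

### 2.1 The structured distance

Define
$$
h=h(E,J,R):=\inf_{\omega\in\mathbb R}\ \min_{\|x\|=1}\big(\|(H-\omega E)x\|^2+\|Rx\|^2\big)^{1/2}.
$$
In [3, Section 4], $h$ is identified as the distance to a purely imaginary eigenvalue. We need that it also accounts for regularity and the index. We use the following mapping result [3, Theorem 16]: if $\|x\|=1$ and $x^*y\in\mathbb R$, then some Hermitian $\Delta$ satisfies $\Delta x=y$ and $\|\Delta\|=\|y\|$.

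**Lemma 4.** *Every system (1) satisfies $d^{\mathcal S_i}_{inst}(J,R)=h$.*

*Proof.* Fix $\omega$ and a unit vector $x$. The mapping result gives a skew-Hermitian $\Delta_J$ of norm $\|(H-\omega E)x\|$ with $(J+\Delta_J)x=i\omega Ex$. Put $\varrho=\|Rx\|$, $z=(R+\varrho I)x$ and $\Delta_R=\varrho I-zz^*/(x^*z)$, with $\Delta_R=0$ if $\varrho=0$. Then $(R+\Delta_R)x=0$, and $R+\Delta_R\ge0$ by the Cauchy–Schwarz inequality. Since $\|z\|^2=2\varrho\,x^*z$, we have $\|\Delta_R\|=\varrho$. This proves "$\le$".

A perturbation changes $h$ by at most its size. It therefore remains to show that $h>0$ implies robust asymptotic stability. Suppose that $(\lambda E-J+R)x=0$ with $x\neq0$ and $\Re\lambda\ge0$. Then $Rx=0$ and $(\Re\lambda)Ex=0$, so $(H-(\Im\lambda)E)x=0$ and $h=0$. If the pencil is regular of index greater than one, there are $x\ne0$ and $z$ with $Ex=0$ and $(J-R)x=iEz$. Then $Rx=0$ and $Hx=Ez$. Testing with $x+z/\omega$ as $\omega\to\infty$ again gives $h=0$. ∎

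### 2.2 Counting eigenvalues

**Lemma 5.** *If $A=A^*$ and $\|Ax\|\ge d\|x\|$ on a subspace of codimension at most $p$, then $A$ has at most $p$ eigenvalues in $(-d,d)$.*

*Proof.* Otherwise the corresponding spectral subspace contains a nonzero vector of the given subspace. ∎

### 2.3 Graded coefficients

**Lemma 6.** *Let $V_0\subset V_1\subset\dots\subset V_n=\mathbb C^N$ with $\dim V_j/V_{j-1}=1$. Let $P_j$ be the orthogonal projector onto $V_j$, and put $E_\tau=\sum_{j=1}^n\tau^j(P_j-P_{j-1})$. If*
$$
\|P_{j-1}Hx\|^2+\|Rx\|^2\ge d^2\|x\|^2\qquad\text{for all }x\in V_j,\ j=1,\dots,n,
$$
*then $\liminf_{\tau\to\infty}h(E_\tau,J,R)\ge d$.*

*Proof.* Take sequences $\tau_k\to\infty$, $\omega_k$ and unit vectors $x_k\to x$ that realize the lower limit, which is finite. We may assume that each sequence $(\omega_k\tau_k^j)_k$ converges in $[-\infty,\infty]$. Let $j\in\{1,\dots,n\}$ be the first index with a nonzero limit, or $j=n$ if there is none. All later limits are infinite, so $x\in V_j$. Moreover, $\omega_kP_{j-1}E_{\tau_k}\to0$. The square of the lower limit is thus at least $\|P_{j-1}Hx\|^2+\|Rx\|^2$. ∎

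## 3 An upper bound for the radius

In this section we prove the following bound on the number of modes.

**Theorem 7.** *If a system (1) satisfies (2), and if $0<d\le1/24$ and $d<h$, then*
$$
n\le (m\gamma/d)^{C}\,e^{\pi^2/(2d)} .
$$

The proof finds, in many disjoint frequency intervals, two forced responses whose coupling through the dampers is at least about $2d/\pi$. The matrix of the form $H$ on $r$ such pairs is close to a triangular truncation of a matrix of low rank. This forces its trace norm to be at least about $2r\cdot(2d/\pi^2)\ln r$, while $\|H\|\le1$ bounds it by $2r$.

We fix
$$
\delta=d^2,\qquad \ell=d-4\delta,\qquad c=2\ell/\pi,\qquad \beta=10\gamma/\delta .
$$
Since $d<h$, we may perturb $H$ slightly while keeping $\|H\|\le1$. We may thus assume that the compression of $H$ to $\ker E$ is invertible, and that the $n$ finite eigenvalues of $\omega E-H$ are simple and nonzero. They are real, and we call them *frequencies*. Taking a Schur complement shows that
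$$
\nu(\omega):=\operatorname{neg}(H-\omega E)=\text{const}+\#\{\text{frequencies smaller than }\omega\}.
$$
Replacing $H$ by $-H$ if necessary, we assume that at least $n/2$ frequencies are positive.

### 3.1 Restriction to a frequency band

We first pass to a band on which each damper either acts uniformly or can be discarded.

**Lemma 8.** *There are an interval $\mathcal I\subset(0,\infty)$ containing at least $n/(m\beta^2)$ frequencies, and a matrix $B\in\mathbb C^{N,p}$ with $B^*B=I$ and $1\le p\le m$, such that for all $\omega\in\mathcal I$:*

*a) if $B^*x=0$, then $\|(H-\omega E)x\|\ge(d-\delta)\|x\|$;*

*b) if $(H-\omega E-\mu I)x=Bu$ and $|\mu|\le1$, then $\|u\|\le\beta\|x\|$.*

*Proof.* Let the columns of $B_0$ be an orthonormal basis of the range of $R$. Put
$$
\Gamma(\omega)=B_0^*(I+\omega^2E^2)^{-1}B_0,\qquad \eta=10/\beta^2 .
$$
On $(0,\infty)$, the matrix $\Gamma$ is nonincreasing and its trace lies in $[0,m]$. Cover $[0,m]$ by at most $2m/\eta$ intervals of length $\eta$. The pigeonhole principle gives an interval $\mathcal I=[\omega_-,\omega_+]$ that contains at least $n\eta/(4m)$ frequencies and on which the trace varies by at most $\eta$. On $\mathcal I$ we then have
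$$
\Gamma(\omega_+)\le\Gamma(\omega)\le\Gamma(\omega_+)+\eta I .
$$
Choose the basis $B_0=[B,\ B_2]$ so that $\Gamma(\omega_+)$ is diagonal, with $B$ corresponding to the eigenvalues that are at least $\eta$.

For a), let $\|x\|=1$, and assume without loss of generality that $\|(H-\omega E)x\|\le1$. Then $\|\omega Ex\|\le2$, so
$$
\|B_2^*x\|^2\le2\eta\,x^*(I+\omega^2E^2)x\le10\eta .
$$
Thus $\|Rx\|\le\gamma\sqrt{10\eta}=\delta$, and a) follows from $h>d$. As $\mathcal I$ contains a frequency, a) also shows that $p\ge1$.

For b), observe that $\sqrt\eta\,\|u\|\le\|(I+\omega^2E^2)^{-1/2}Bu\|\le3\|x\|$. ∎

### 3.2 Strongly coupled responses

For real $\omega$ and $\mu$, a *response at $(\omega,\mu)$* is a triple $(x,u,v)$ with
$$
x\neq0,\qquad (H-\omega E-\mu I)x=Bu,\qquad v=B^*x .
$$
Note that $v^*u$ is real. We call the response *normalized* if $\|x\|=1$.

**Lemma 9.** *Let $[a,b]\subset\mathcal I$ and $\nu(b)-\nu(a)>m$. Then there are $t\in(a,b]$, $\mu\in(-d,d)$, and normalized responses $(x,u,v)$ at $(a,\mu)$ and $(\tilde x,\tilde u,\tilde v)$ at $(t,\mu)$, such that $|\tilde v^*u-\tilde u^*v|\ge c$.*

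*Proof.* Suppose not. Then all responses at such points satisfy
$$
|\tilde v^*u-\tilde u^*v|<c\,\|x\|\,\|\tilde x\|. \tag{3}
$$
This also holds for $t=a$, where the left side is zero.

For Hermitian $F\in\mathbb C^{p,p}$, put $A_F(\omega)=H+BFB^*-\omega E$. By Lemmas 5 and 8a),
$$
A_F(\omega)\text{ has at most }p\text{ eigenvalues in }(-d+\delta,\,d-\delta),\qquad \omega\in[a,b]. \tag{4}
$$
Consider the windows $U_+=[\delta,\,d-3\delta]$ and $U_-=-U_+$, both of length $\ell$. A window is *free up to $t$* if there is an $F$ such that, for all $\omega\in[a,t]$, the matrix $A_F(\omega)$ has no eigenvalue in it. It is *full up to $t$* if there is an $F$ such that, for all $\omega\in[a,t]$, the matrix $A_F(\omega)$ has $p$ eigenvalues in it.

*Step 1: A window that is free up to $t$ is full up to $t$.* Write the window as $[\mu_0,\mu_1]$ and take $F$ as in the definition of "free". On $[a,t]\times[\mu_0,\mu_1]$, the matrix
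$$
M(\omega,\mu)=B^*(A_F(\omega)-\mu I)^{-1}B
$$
is Hermitian and nondecreasing in $\omega$. We claim that
$$
M(t,\mu_0)<M(a,\mu_1). \tag{5}
$$
Fix $w\ne0$ and put $f(\mu)=w^*M(a,\mu)w$ and $g(\mu)=w^*M(t,\mu)w$. The vectors
$$
x=(A_F(a)-\mu I)^{-1}Bw,\qquad \tilde x=(A_F(t)-\mu I)^{-1}Bw
$$
give responses with $u=w-Fv$ and $\tilde u=w-F\tilde v$. We have $f'=\|x\|^2$, $g'=\|\tilde x\|^2$ and $\tilde v^*u-\tilde u^*v=g-f$. Hence (3) gives $g-f<c\sqrt{f'g'}$.

Suppose that $f(\mu_1)\le g(\mu_0)=:z$. Then $f<z<g$ on $(\mu_0,\mu_1)$, and the arithmetic-geometric mean inequality yields
$$
\frac{\mathrm d}{\mathrm d\mu}\arctan\sqrt{\frac{g-z}{z-f}}
=\frac{g'(z-f)+f'(g-z)}{2(g-f)\sqrt{(g-z)(z-f)}}\ge\frac{\sqrt{f'g'}}{g-f}>\frac1c .
$$
The arctangent would increase by more than $\ell/c=\pi/2$, which is impossible. This proves (5).

Choose an invertible Hermitian $Z$ strictly between the two sides of (5). Then $M(\omega,\mu_0)<Z<M(\omega,\mu_1)$ for all $\omega\in[a,t]$. The two Schur complements of $\begin{bmatrix}A_F(\omega)-\mu I&B\\B^*&Z\end{bmatrix}$ give
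$$
\operatorname{neg}(A_F(\omega)-\mu I)+\operatorname{neg}(Z-M(\omega,\mu))
=\operatorname{neg}(Z)+\operatorname{neg}(A_{F-Z^{-1}}(\omega)-\mu I).
$$
As $\mu$ goes from $\mu_0$ to $\mu_1$, the first term is constant and the second goes from $0$ to $p$. So $A_{F-Z^{-1}}(\omega)$ has $p$ eigenvalues in the window.

*Step 2: If $U_\pm$ is full up to $t$, then $U_\mp$ is free up to $\min\{b,\,t+\delta/\|E\|\}$.* On the longer interval the $p$ eigenvalues remain in $\pm[0,d-2\delta]$. By (4), there is no further eigenvalue in $U_\mp$.

*Step 3: $U_+$ is free up to $a$.* Choose $\mu\in(-\delta,\delta)$ such that $A=H-aE-\mu I$ and $Z=B^*A^{-1}B$ are invertible. This excludes only finitely many values. Since $(A-BZ^{-1}B^*)A^{-1}B=0$, the matrix $A_{-Z^{-1}}(a)$ has the $p$-fold eigenvalue $\mu$. Now apply (4).

Starting from Step 3 and alternating Steps 1 and 2, we find that one window is full up to $b$. By (4), the corresponding $A_F(\omega)$ is invertible on $[a,b]$, so $\operatorname{neg}(A_F(\omega))$ is a constant $\nu_0$ there. If $F$ has $p_+$ positive and $p_-$ negative eigenvalues, then $\nu_0-p_-\le\nu(\omega)\le\nu_0+p_+$. Thus $\nu(b)-\nu(a)\le p\le m$, a contradiction. ∎

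### 3.3 A determinant inequality

**Lemma 10.** *Let $u_k,v_k\in\mathbb C^p$, $k=1,\dots,2r$, satisfy $v_k^*u_k\in\mathbb R$ for all $k$, and $|v_{k+1}^*u_k-u_{k+1}^*v_k|\ge c$ for odd $k$. Let $\Xi$ have the columns $\xi_k=\begin{bmatrix}u_k\\v_k\end{bmatrix}$, and let $G$ be the Hermitian matrix with $G_{kl}=v_k^*u_l$ for $k\ge l$. Then, for $y>0$,*
$$
|\det(I-iyG)|\ge(1+cy)^r\,(1+y\|\Xi\|^2)^{-2p}.
$$

*Proof.* Put
$$
\Sigma=\begin{bmatrix}0&-iI\\ iI&0\end{bmatrix},\qquad S=\begin{bmatrix}0&I\\ I&0\end{bmatrix}.
$$
Then $\xi_k^*\Sigma\xi_l=i(v_k^*u_l-u_k^*v_l)$, and in particular $\xi_k^*\Sigma\xi_k=0$. Write $\Xi^*\Sigma\Xi=L+L^*$ with $L$ strictly lower triangular. Comparing entries gives $2iG=L-L^*+i\Xi^*S\Xi$.

Choose $Y_0\in\mathbb C^{2p,p}$ with $Y_0^*Y_0=I$ and $Y_0Y_0^*=(I+\Sigma)/2$, and define
$$
Y_k=(I+y\Sigma\xi_k\xi_k^*)Y_{k-1}.
$$
The rows $z_k=\xi_k^*Y_{k-1}=\xi_k^*Y_k$ satisfy $z_k=\xi_k^*Y_0+y\sum_{l<k}L_{kl}z_l$. Hence $Y_0^*Y_{2r}=I+yY_0^*\Xi(I-yL)^{-1}\Xi^*Y_0$, and
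$$
\det(Y_0^*Y_{2r})=\det(I-yL+y\Xi^*Y_0Y_0^*\Xi)=\det\Big(I-iyG+\tfrac y2\,\Xi^*(I+iS)\Xi\Big).
$$
The last summand has rank at most $2p$ and norm at most $y\|\Xi\|^2$. As $\|(I-iyG)^{-1}\|\le1$, we obtain
$$
|\det(Y_0^*Y_{2r})|\le|\det(I-iyG)|\,(1+y\|\Xi\|^2)^{2p}. \tag{6}
$$

The matrices $Q_k=Y_k^*\Sigma Y_k$ satisfy $Q_0=I$ and $Q_k=Q_{k-1}+2yz_k^*z_k$, so they are positive definite. Fix an odd $k$ and put $P=2Y_kQ_k^{-1}Y_k^*-\Sigma$. Clearly $P\ge-\Sigma$. The matrix $[Y_k,\ I]^*\Sigma[Y_k,\ I]$ has exactly $p$ positive eigenvalues, and its leading block is $Q_k>0$. Its Schur complement is therefore negative semidefinite, which means that $P\ge\Sigma$.

It follows that the nonnegative numbers $\alpha=\xi_k^*P\xi_k$ and $\tilde\alpha=\xi_{k+1}^*P\xi_{k+1}$ satisfy $\alpha\tilde\alpha\ge|\xi_{k+1}^*\Sigma\xi_k|^2\ge c^2$. Both $Q_{k-1}$ and $Q_{k+1}$ are rank-one modifications of $Q_k$, so
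$$
\frac{\det Q_{k+1}}{\det Q_{k-1}}=\frac{1+y\tilde\alpha}{1-y\alpha}\ge(1+y\tilde\alpha)(1+y\alpha)\ge(1+cy)^2 .
$$
Finally, $\Sigma\le Y_0Y_0^*$ gives $(1+cy)^{2r}\le\det Q_{2r}\le|\det(Y_0^*Y_{2r})|^2$. Combine this with (6). ∎

### 3.4 Proof of Theorem 7

*Selection of responses.* Divide the frequencies in $\mathcal I$ into groups of $m+2$ consecutive ones, discarding a remainder. The convex hull $[a,b]$ of a group, which we call a *cell*, satisfies $\nu(b)-\nu(a)=m+1$.

With $\theta=a/b$ we have $H-aE=\theta(H-bE)+(1-\theta)H$. By Weyl's inequality, $H-aE$ has at least $m+1$ eigenvalues in $[0,1-\theta)$. Lemma 5, applied on $\ker R$, gives
$$
a\le(1-d)b. \tag{7}
$$

Apply Lemma 9 in every cell. For at least a fraction $d/2$ of the cells, the resulting numbers $\mu$ lie within $\delta$ of one number $\mu_*\in[-d,d]$. If $r$ is the number of these cells, then
$$
n\le m(m+2)\beta^2(2r/d+1). \tag{8}
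$$
We may assume that $r\ge1$. List the responses from these cells as $(x_k,u_k,v_k)$ at $(\omega_k,\mu_k)$, where $\omega_1<\dots<\omega_{2r}$. A whole cell lies between $\omega_k$ and $\omega_{k+3}$, so (7) gives $\omega_k\le(1-d)\omega_{k+3}$. By Lemma 8b), $\|u_k\|\le\beta$. Lemma 10 thus applies with $\|\Xi\|^2\le4r\beta^2$.

*Splitting of $G$.* For $k\ge l$,
$$
G_{kl}=x_k^*(H-\mu_*I)x_l+(\mu_*-\mu_l)\,x_k^*x_l-\omega_l\,x_k^*Ex_l .
$$
Let $G=G_0+G_1+G_2$ be the corresponding splitting into Hermitian matrices. Clearly $\|G_0\|_1\le2r(1+d)$.

Repeated bisection divides the strictly lower triangle into $\lceil\log_2 2r\rceil$ layers of rectangular blocks. In each layer, the numbers of rows and columns add up to at most $2r$. An $s\times t$ block of $G_1$ has trace norm at most $\delta\sqrt{st}\le\delta(s+t)/2$. Including the diagonal and the upper triangle, we get $\|G_1\|_1\le2r\delta\log_2(8r)$.

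Finally,
$$
|\omega_kx_k^*Ex_l|=|x_k^*(H-\mu_kI)x_l-u_k^*v_l|\le2\beta .
$$
Hence $|(G_2)_{kl}|\le2\beta\omega_l/\omega_k$ for $k\ge l$. Summing along rows gives $\|G_2\|\le12\beta/d$.

*Comparison.* Put $y_1=d^3/(144\beta^2)$ and, for $s\ge0$,
$$
\varphi(s)=\int_0^{y_1}\frac{\ln(1+y^2s^2)}{2y^2}\,\mathrm dy .
$$
Then $\varphi'(s)=\arctan(y_1s)\in[0,\pi/2]$ and $\varphi(s)\le y_1s^2/2$. The singular values satisfy $\sigma_k(G)\le\sigma_k(G_0+G_1)+\|G_2\|$. Therefore
$$
\Phi:=\int_0^{y_1}\frac{\ln|\det(I-iyG)|}{y^2}\,\mathrm dy=\sum_k\varphi(\sigma_k(G))\le\pi r\big(1+d+\delta\log_2(8r)\big)+rd .
$$
The integrand is nonnegative. By Lemma 10 and the inequality $\ln(1+s)\le\sqrt s$, its numerator is at least $rcy-ry^2-4m\beta\sqrt{ry}$.

Put $r_0=(96m\beta^2)^2/d^5$ and $y_0=(8m\beta/d)^2/r$, so that $y_1/y_0=r/r_0$. If $r>r_0$, integration over $[y_0,y_1]$ gives
$$
\Phi\ge rc\ln(r/r_0)-2rd .
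$$
If $r\le r_0$, this holds trivially. Combining the two bounds for $\Phi$ and inserting $c=2d(1-4d)/\pi$ and $\delta=d^2$, we obtain
$$
(1-12d)\ln r\le\frac{\pi^2}{2d}+\ln r_0+11 .
$$
Since $d\le1/24$, we have $(1-12d)^{-1}\le1+24d\le2$. Hence $\ln r\le\pi^2/(2d)+C\ln(m\gamma/d)$, and (8) completes the proof. ∎

## 4 Systems with one damper that attain the bound

We now show that the constant in Theorem 7 cannot be improved.

**Theorem 11.** *For every $n\ge3$ there is a system (1) with real coefficients, $N=2n$, $\operatorname{rank}E=n$, $\|J\|\le1$ and $\operatorname{rank}R=\|R\|=1$, such that*
$$
1/h\le\tfrac2{\pi^2}\ln n+C .
$$
*There is also a real system with $N=n$, $E>0$, $\|J\|\le1$ and $\operatorname{rank}R=\|R\|=1$, such that $1/h\le C\ln n$.*

### 4.1 Truncation estimates

Let $T\in\mathbb R^{4n,4n}$ have ones on its first sub- and superdiagonal and zeros elsewhere. Its eigenvalues are $\pm\lambda_l$, $l=1,\dots,2n$, where
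$$
\lambda_l=2\sin t_l\asymp\frac ln,\qquad t_l=\frac{(2l-1)\pi}{2(4n+1)} .
$$
The unit eigenvector $s_\lambda$ for $\lambda=2\cos\theta$ has the entries $s_\lambda(q)=\sqrt{2/(4n+1)}\,\sin q\theta$.

Let $W=(T^2)^{1/2}$, let $\Pi_k$ be the projector onto the first $k$ coordinates, and let $\zeta=(1,0,-1,0,1,\dots)^\top$. Put
$$
K_k=W^{1/2}\Pi_kW^{-1/2},\qquad y_k=W^{1/2}\Pi_k\zeta,\qquad b=\frac{\Pi_n\zeta}{\|\Pi_n\zeta\|^2},\qquad g=W^{-1/2}b .
$$

**Lemma 12.** *For $1\le k\le2n$ we have*
$$
\|g\|\le C,\qquad \|y_k\|^2+\|K_kg\|^2\le C\ln n,\qquad \|K_k\|\le C\ln n .
$$
*If $n<k\le2n$, then $\|K_k\|\le\frac2{\pi^2}\ln n+C$.*

*Proof.* Let $a$ and $a'$ solve $a_{q-1}+a_{q+1}=\lambda a_q$ and $a'_{q-1}+a'_{q+1}=\eta a'_q$, with $a_0=a_0'=0$. Summation gives the Christoffel–Darboux identity
$$
(\lambda-\eta)\sum_{q\le k}a_qa'_q=a_{k+1}a'_k-a_ka'_{k+1}. \tag{9}
$$
Taking $a'=\zeta$ and $\eta=0$, we get $|s_\lambda^*\Pi_k\zeta|\le Cn^{-1/2}/|\lambda|$. Hence $\|y_k\|^2\le C\ln n$ and $|s_{\pm\lambda_l}^*g|\le Cl^{-3/2}$. For an eigenvalue $\eta$, (9) also gives
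$$
\|K_ks_\eta\|^2=\sum_\lambda\frac{|\lambda|}{|\eta|}\,|s_\lambda^*\Pi_ks_\eta|^2\le2+\sum_{|\lambda|>2|\eta|}\frac{C}{n^2|\lambda\eta|}\le C\ln n .
$$
As $\sum_l l^{-3/2}<\infty$, the bounds for $g$ and $K_kg$ follow.

Both $W$ and $\Pi_k$ preserve the two subspaces of vectors supported on indices of one parity. On the subspace of parity opposite to $k$ we have $\Pi_k=\Pi_{k-1}$. So it suffices to estimate $K_k$ on the subspace of the parity of $k$, for $k\le 2n$, and to obtain the sharp bound there for $n\le k\le2n$.

On this subspace the restrictions of the vectors $\sqrt2\,s_{\lambda_l}$ form an orthonormal eigenbasis of $W$. Let $\lambda=\lambda_l\neq\eta=\lambda_{l'}$, $a=s_\lambda$ and $a'=s_\eta$. Apply (9) to $a'$ and to the sequence $(-1)^{k-q}a_q'$. This shows that the $(l,l')$ entry of $\Pi_k$ is
$$
\frac{2(\lambda a_{k+1}a'_k-\eta a_ka'_{k+1})}{\lambda^2-\eta^2}.
$$
The matrix $K_k-\Pi_k$ therefore has zero diagonal and the off-diagonal entries
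$$
\frac{2(\lambda a_{k+1}a'_k-\eta a_ka'_{k+1})}{\sqrt\eta\,(\sqrt\lambda+\sqrt\eta)(\lambda+\eta)}
=\frac{2a_{k+1}a'_k}{\sqrt{\lambda\eta}}\,\mathbf 1_{l'<l}+O\Big(\frac1{\max(l,l')}\Big).
$$
By Hilbert's inequality, the error matrix has norm $O(1)$. Thus $\|K_k\|\le\|D\|+C$ on this subspace, where
$$
D_{ll'}=\sqrt{w_l(k+1)\,w_{l'}(k)}\ \mathbf 1_{l'<l},\qquad
w_l(q)=\frac{2s_{\lambda_l}(q)^2}{\lambda_l}=\frac{1-(-1)^q\cos2qt_l}{(4n+1)\sin t_l}.
$$
The factors $1/((4n+1)\sin t_l)$ decrease in $l$ and equal $\frac{2}{\pi(2l-1)}+O(1/n)$. The Frobenius norm now gives $\|D\|\le C\ln n$.

For $n\le q\le2n+1$, the angles $2qt_l$ form an arithmetic progression with step in $[2\pi/5,6\pi/5]$. Their cosines have bounded partial sums, so Abel summation yields
$$
\Omega_q(j):=\sum_{l\le j}w_l(q)=\frac1\pi\ln j+O(1),\qquad 1\le j\le2n .
$$
Let $n\le k\le2n$. The matrix $D$ has the same norm as the integral operator whose kernel is the indicator function of
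$$
\bigcup_{l'<l}\ [\Omega_{k+1}(l-1),\Omega_{k+1}(l)]\times[\Omega_k(l'-1),\Omega_k(l')].
$$
This set lies in $\{(s,t):0\le s\le\frac1\pi\ln n+C,\ 0\le t\le s+C\}$. After a shift in $s$, the kernel is dominated by that of the Volterra integration operator on an interval of length $\frac1\pi\ln n+2C$. The norm of that operator is $2/\pi$ times the length of the interval, which gives the last assertion. ∎

### 4.2 Proof of Theorems 11 and 3

*Proof of Theorem 11.* The matrix $U=TW^{-1}$ is Hermitian and unitary. For $j=0,\dots,n$ put
$$
V_j=W^{1/2}\operatorname{span}\{e_1,\dots,e_{n+j}\},
$$
and let $P_j$ be the orthogonal projector onto $V_j$. Our state space is $V_n$. Let $H$ be the compression of $U$ to $V_n$, and put $J=iH$. Let $R$ be the orthogonal projector onto the span of $P_ng$, which is nonzero since $g^*W^{1/2}e_1\ne0$. Then $|g^*x|\le\|g\|\,\|Rx\|$ on $V_n$.

We verify the hypothesis of Lemma 6. Let $x=W^{1/2}z\in V_j$ with $j\ge1$, and put
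$$
k=n+j,\qquad f=P_{j-1}Hx,\qquad w=W^{-1/2}Uf .
$$
For $q<k$ we have $W^{1/2}e_q\in V_{j-1}$, and hence
$$
(Tw)_q=(W^{1/2}e_q)^*f=(W^{1/2}e_q)^*Ux=(Tz)_q .
$$
These equations force $\Pi_k(z-w)=\alpha\Pi_k\zeta$ for some scalar $\alpha$. Multiplication by $b^*$ gives $\alpha=b^*(z-w)=g^*x-g^*Uf$. Since $z=\Pi_kz$, it follows that
$$
x=(K_k-y_kg^*)Uf+y_k\,g^*x .
$$
Consequently,
$$
\|x\|^2\le\big(\|K_k-y_kg^*\|^2+\|y_k\|^2\|g\|^2\big)\big(\|f\|^2+\|Rx\|^2\big). \tag{10}
$$
Expanding $(K_k-y_kg^*)(K_k-y_kg^*)^*$ and using Lemma 12, we bound the first factor by
$$
\|K_k\|^2+2\|K_kg\|\,\|y_k\|+2\|y_k\|^2\|g\|^2\le\Big(\frac2{\pi^2}\ln n+C\Big)^2 .
$$
Lemma 6 now gives the first system, with $E=E_\tau$ for large $\tau$.

For the second system, repeat the argument with $V_j=W^{1/2}\operatorname{span}\{e_1,\dots,e_j\}$, $k=j$ and $b=e_1$. Then $V_0=\{0\}$, so $E_\tau>0$. Now $\|g\|^2=\sum_\lambda s_\lambda(1)^2/|\lambda|\le C\ln n$, and the first factor in (10) is at most $C\ln^2n$.

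Finally, the unitary similarity with $\operatorname{diag}(i,i^2,\dots,i^{4n})$ makes $iT$, $W$ and $bb^*$ real. Both systems are therefore real in suitable orthonormal bases. ∎

*Proof of Theorem 3.* The right inequality follows from Lemma 4 and Theorem 11. For the left one, consider a system satisfying (2) with $h>0$. If $1/h\ge\ln n$, there is nothing to prove. Otherwise apply Theorem 7 with $1/d=1/h+24\le\ln n+24$. This gives
$$
\ln n\le\frac{\pi^2}{2h}+C\ln(m\gamma\ln n),
$$
as required. ∎

## 5 Bounded conditioning and other perturbation sets

Two further perturbation sets from [3] serve for comparison. The set $\mathcal S_i(E,J,R)$ also allows Hermitian $\Delta_E$ with $E+\Delta_E\ge0$, and adds $\|\Delta_E\|^2$ to the squared size. The set $\mathcal S_d(J,R)$ consists of the elements of $\mathcal S_i(J,R)$ with $\Delta_R\le0$. The following elementary results show that neither set obeys the logarithmic law, and that for $E>0$ the law requires ill-conditioning.

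**Theorem 13.** *Consider systems (1) with $\|J\|\le1$, $\operatorname{rank}E=n\ge1$ and $\operatorname{rank}R\le m$, where $m\ge1$.*

*a) If $E>0$, then $\dfrac{h}{1+h}\le\dfrac mn\big(1+\ln(\|E\|\|E^{-1}\|)\big)$.*

*b) If $\|E\|\le1$ and $N\ge4m$, then $d_{inst}^{\mathcal S_i}(E,J,R)\le8m/N$.*

*c) For all $n$ and $m$, the supremum of $d_{inst}^{\mathcal S_d}(J,R)$ over the systems with $\|R\|\le1$ equals $1$.*

*Proof.* a) Each eigenvalue of $H-\omega E$ crosses $(-h,h)$ as $\omega$ runs through $\mathbb R$. Its speed is $x^*Ex$ for a unit eigenvector $x$. During the crossing we have $|\omega|\,x^*Ex\le1+h$, and so $|\omega|\le(1+h)\|E^{-1}\|$. By Lemma 5, at most $m$ eigenvalues lie in $(-h,h)$ at once. Hence
$$
2hn\le m\int_{|\omega|\le(1+h)\|E^{-1}\|}\min\Big\{\|E\|,\frac{1+h}{|\omega|}\Big\}\,\mathrm d\omega
=2m(1+h)\big(1+\ln(\|E\|\|E^{-1}\|)\big).
$$

b) Put $\varepsilon=4m/N$ and $A(\theta)=\cos\theta\,(E+\varepsilon I)+\sin\theta\,H$. On $[0,\pi]$, all $N$ eigenvalues of $A(\theta)$ cross $(-\varepsilon,\varepsilon)$, with speed at most $\sqrt5$. Since $2\varepsilon N/\sqrt5>\pi m$, more than $m$ of them lie in this interval for some $\theta\in(0,\pi)$.

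By Lemma 5, there is a unit vector $x\in\ker R$ with $\|A(\theta)x\|<\varepsilon$. Choose a Hermitian $\Delta$ with $\Delta x=-A(\theta)x$ and $\|\Delta\|<\varepsilon$. The perturbation $\Delta_E=\varepsilon I+\cos\theta\,\Delta\ge0$, $\Delta_J=i\sin\theta\,\Delta$ has size at most $2\varepsilon$ and creates the eigenvalue $-i\cot\theta$.

c) The perturbation $\Delta_R=-R$ shows that the supremum is at most $1$. Conversely, take $H=I_n$, $E=\operatorname{diag}(\tau,\dots,\tau^n)$ and $R=bb^*$, where $b$ is the unit vector proportional to $(s,s^2,\dots,s^n)^\top$ with $s>1$.

A perturbation in $\mathcal S_d(J,R)$ of size less than $1$ leaves $\ker R$ unchanged. If it destroys asymptotic stability, then $\|(H-\omega E)x\|\le\|\Delta_J\|$ for some real $\omega$ and some unit vector $x\in\ker R$. Hence
$$
d_{inst}^{\mathcal S_d}(J,R)\ge\min\{1,\ h(E,J,tR)\}\qquad\text{for every }t>0 .
$$
For $x=(\hat x,x_j,0,\dots,0)$ we have $|x_j|\le\|\hat x\|/(s-1)+|b^*x|/b_j$. Choose $s$, then $t$, and then $\tau$ large. By Lemma 6, the lower bound comes arbitrarily close to $1$. ∎

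Table 1 summarizes the results for one damper.

| Perturbation set | Restriction on $E$ | Largest radius | Result |
|---|---|---|---|
| $\mathcal S_d(J,R)$ | none | $1$ | Theorem 13c) |
| $\mathcal S_i(J,R)$ | none | $\sim\pi^2/(2\ln n)$ | Theorem 3 |
| $\mathcal S_i(J,R)$ | $E>0$ | of order $1/\ln n$ | Theorems 3 and 11 |
| $\mathcal S_i(J,R)$ | $E=I$ | $\le1/(n-1)$ | Theorem 13a) |
| $\mathcal S_i(E,J,R)$ | $\lVert E\rVert\le1$ | $\le8/n$ | Theorem 13b) |

*Table 1: Suprema of the structured distances for large $n=\operatorname{rank}E$, with $\operatorname{rank}R=1$ and $\|J\|,\|R\|\le1$.*

## 6 Conclusions

For dHDAEs with unperturbed $E$ and $\|J\|\le1$, the largest stability radius under $\mathcal S_i(J,R)$ is asymptotic to $\pi^2/(2\ln n)$, as long as the bounds $m,\gamma\ge1$ on the number and strength of the dampers are $n^{o(1)}$. The upper bound holds for every $E$. Approaching it requires widely separated time scales: by Theorem 13a), a system with $E>0$, a fixed number of dampers and a radius of order $1/\ln n$ has a condition number $\|E\|\|E^{-1}\|$ that is exponential in $n/\ln n$ or larger.

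Two questions remain open. For positive definite $E$ we have determined the order of the largest radius but not the constant. For $m$ as large as a power of $n$, direct sums of the systems in Theorem 11 give $1/\rho\le\frac2{\pi^2}\ln(n/m)+C$ when $n\ge3m$. We do not know whether this is asymptotically sharp whenever $n/m\to\infty$.
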